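# Shortest conditionally valid confidence intervals for Poisson and exponential family regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, given $X=x$, the count $Y$ is Poisson with mean $m(x)$, and that nothing is known about $m$ or the distribution of $X$. We construct intervals for $Y$ whose level, conditionally on $X$ and the sample, falls below $1-\alpha$ with probability at most $\delta$, for every sample size. We also determine how short such intervals can be. Let the design be bounded and nonatomic, and let $m$ be positive and Hölder continuous, with any exponent and in any dimension. Then the length can be within one of the optimal length for known $m$ if and only if $\sqrt n\,\delta\to\infty$. For $\delta=n^{-\beta}$ with $1/2<\beta<1$ the shortest length is asymptotically $m(x)^{1-\beta}(\log n/(e\log\log n))^\beta$, and for $n\delta\to0$ it is infinite. These results follow from matching upper and lower bounds for every regular natural exponential family with infinite support. The bounds identify the optimal endpoint with the quantile at the detection boundary for sparse mixtures.

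*Key words and phrases:* Poisson regression, exponential family, conditional coverage, prediction interval, sparse mixture.

## 1 Introduction

Let $X$ be an $\mathbb R^d$-valued covariate and let $Y$ be a count which, given $X=x$, has a Poisson distribution with mean $m(x)>0$. If $m$ is known, the shortest interval $[0,u(x)]$ containing $Y$ with conditional probability at least $1-\alpha$ ends at the conditional $(1-\alpha)$-quantile $u(x)$. For unknown $m$, Kohler and Krzyżak (2007) computed an endpoint $u_n(x)$ from a local likelihood estimate. For Lipschitz continuous $m$ and any design on $[0,1]^d$ they proved that the level is asymptotically correct and that $\mathbf P\{|u_n(X)-u(X)|>1\}\to0$. Universally consistent estimates of the conditional distribution were given by Györfi and Kohler (2007). We keep the term confidence interval for what is also called a prediction interval.

These limits are not uniform in $m$, so they guarantee nothing at a given sample size. The level of $[0,u_n(X)]$, conditionally on $X$ and the sample, is less than $1-\alpha$ exactly when $u_n(X)<u(X)$. We therefore call $u_n$ **$\delta$-valid** if

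$$\mathbf P\{u_n(X)<u(X)\}\le\delta \tag{1}$$

for every distribution of $X$ and every measurable regression function. We ask how small $\delta$ can be without losing the optimal length, and what a smaller $\delta$ costs.

Without a model for $Y$ the known answers are negative. Conformal prediction gives marginal coverage (cf. Vovk, Gammerman and Shafer (2005)), but exact conditional coverage forces infinite expected length (Vovk (2012), Lei and Wasserman (2014); see also Tibshirani, Barber and Ramdas (2026)). By Barber et al. (2021), coverage on all sets of probability at least $\gamma$ is essentially as expensive as marginal coverage at level $1-\alpha\gamma$. By Medarametla and Candès (2021), an interval satisfying (1) for all distributions must contain $Y$ itself with probability $1-\delta$ under nonatomic designs. For Poisson data with constant mean and $\delta=n^{-\beta}$ this requires a length of order $\log n/\log\log n$, however small $\beta>0$ is. Knowing the conditional family need not help, as Barber (2020) showed for binary regression. Positive results restrict the sets on which coverage is required (Barber et al. (2021), Gibbs, Cherian and Candès (2025)) or use repeated covariate values (Lee and Barber (2021), Lee, Barber and Willett (2023)).

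In this paper we solve the problem for Poisson regression, and for every regular natural exponential family with infinite support. In the setting of Kohler and Krzyżak (2007), with a nonatomic design, $\delta$-valid intervals can have optimal length up to one if and only if $\sqrt n\,\delta\to\infty$. This threshold depends neither on the dimension nor on the Hölder exponent of $m$, although the rate at which $m$ can be estimated depends on both. Below the threshold we find the shortest length, including its constant. For $\delta=n^{-\beta}$, $1/2<\beta<1$, it is

$$(1+o(1))\; m(x)^{1-\beta}\left(\frac{\log n}{e\log\log n}\right)^{\beta}. \tag{2}$$

One procedure attains all of these bounds.

Several ideas are taken from earlier work. That a known noise level allows honest assessment of an estimate goes back to Li (1989). Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022) obtain coverage at most points, or on average, in normal models. Our products are betting statistics as in Waudby-Smith and Ramdas (2024), and we average them as e-values (Vovk and Wang (2021)). The lower bound randomizes the regression function in the spirit of Barber (2020) and Barber et al. (2021). Detection boundaries for sparse mixtures under a *known* null distribution were found by Ingster (1997), Donoho and Jin (2004) and, via Hellinger distances, Cai and Wu (2014). In that testing problem, the exponent $\beta$ in (2) was obtained for Poisson means by Arias-Castro and Wang (2015). Our main contribution is that this boundary can be attained by conditionally valid intervals when the regression function is unknown and unrestricted.

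Section 2 defines the intervals and Section 3 states the results. Section 4 explains the idea behind the upper bound, and the proofs follow in Section 5.

## 2 Definition of the estimate

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$ with infinite support. Assume that the set on which $\Lambda(\theta)=\log\int e^{\theta y}\nu(dy)$ is finite is a nonempty open interval $\Theta=(\theta_*,\theta^*)$. Let $P_\theta$ have the $\nu$-density $\varphi_\theta(y)=e^{\theta y-\Lambda(\theta)}$, and write $E_\theta h=\int h\,dP_\theta$. The family is stochastically increasing, so for fixed $\alpha\in(0,1)$ the quantile

$$q(\theta)=\min\{y:P_\theta((-\infty,y])\ge1-\alpha\}$$

is nondecreasing. Set $q(\theta^*)=\lim_{\theta\uparrow\theta^*}q(\theta)$.

Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed with

$$\mathbf P\{Y\in\cdot\mid X=x\}=P_{f(x)}$$

for a measurable $f:\mathbb R^d\to\Theta$, and put $u(x)=q(f(x))$. Poisson regression is the case $\Theta=\mathbb R$, $f=\log m$. To simplify notation, the sample $\mathcal D_n$ consists of $(X_1,Y_1),\dots,(X_{2n},Y_{2n})$, where $n\ge2$.

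**The detection boundary.** Call a measurable $g:\mathbb R\to[0,1]$ *admissible at* $\theta$ if $E_\theta g^2\le1/n$. Define

$$W_n(\theta,\tau)=\sup\{E_\tau g: g\text{ admissible at }\theta\}$$

and

$$b_n(\theta,\delta)=\inf\{\tau\in[\theta,\theta^*): n\delta\,W_n(\theta,\tau)\ge1\},\qquad \inf\emptyset=\theta^*.$$

Informally, $b_n(\theta,\delta)$ is the smallest $\tau$ for which $n$ observations reveal a fraction $\delta$ of $P_\tau$ mixed into $P_\theta$. By Lemma 1 below, the supremum is attained at

$$g_{\theta,\tau}=\min\{1,c\,\varphi_\tau/\varphi_\theta\},$$

where $c$ is determined by $E_\theta g_{\theta,\tau}^2=1/n$.

**A pilot estimate.** Fix $z$ such that $\nu$ charges both $(-\infty,z)$ and $(z,\infty)$. By Lemma 1, $\xi(\theta)=P_\theta((z,\infty))$ is a diffeomorphism from $\Theta$ onto $(0,1)$. Partition $\mathbb R^d$ into cubes of side $n^{-1/(2d)}$ and use only the observations with $i>n$. Let $A_n$ be the union of the cubes which contain at least $n^{1/4}$ of these $X_i$ and in which the relative frequency of $\{Y_i>z\}$ lies in $(0,1)$. On each such cube, let $f_n$ be $\xi^{-1}$ of this frequency.

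**Test functions.** For each even $r\ge2$ fix points $z_1<\dots<z_r$ which are not atoms of $\nu$ and which divide $\mathbb R$ into $r+1$ intervals of positive $\nu$-measure. This is possible because the support is infinite. Let $\vartheta\in\Theta$. By Lemma 2 there are unique functions $S_j=S_{j,r,\vartheta}$, $j=0,\dots,r$, which are constant on each of these intervals and satisfy

$$E_\theta S_j=(\theta-\vartheta)^j+O(|\theta-\vartheta|^{r+1})\qquad(\theta\to\vartheta). \tag{3}$$

Each is the solution of $r+1$ linear equations.

Let $\delta\in(0,1)$, $k\in\mathbb N$, $x\in A_n$ and $\vartheta=f_n(x)$. The test function of the first kind is

$$\psi_{1,r,k}(x,y)=\min\Big\{1,\frac{k^3}{n\delta}\Big\}\,\frac{S_r(y)}{\|S_r\|_\infty}.$$

For the second kind put $\tau=b_n(\vartheta,\delta/k^4)$. If $\tau<\theta^*$, let $g=g_{\vartheta,\tau}$, let $a_j$ be the $j$-th Taylor coefficient of $\theta\mapsto E_\theta g$ at $\vartheta$, and set

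$$R=\sum_{j=0}^{r-1}a_jS_j-MS_r,\qquad \psi_{2,r,k}(x,y)=\frac{g(y)-R(y)}{k\,(1+\|R\|_\infty)}.$$

Here $M$ is the smallest nonnegative number such that $E_\theta(g-R)\ge0$ for all $\theta\in\Theta$. The fourth step of the proof of Theorem 1 shows that it exists. In all remaining cases, in particular for $x\notin A_n$, the test functions are zero. By this construction and Lemma 2, every test function $\psi$ satisfies

$$|\psi|\le1,\qquad E_\theta\psi(x,\cdot)\ge0\quad(\theta\in\Theta),\qquad E_{f_n(x)}\psi(x,\cdot)=0\quad(x\in A_n). \tag{4}$$

**The interval.** Put $\Pi(\psi)=\prod_{i=1}^n(1-\psi(X_i,Y_i))$ and

$$V_n(x,\theta)=\sum_{l=1}^2\ \sum_{\substack{2\le r\le n\\ r\text{ even}}}\ \sum_{k=1}^n\frac{n}{2^rk^2}\;\Pi(\psi_{l,r,k})\;E_\theta\psi_{l,r,k}(x,\cdot).$$

We define

$$T_n(x)=\sup\{\theta\in\Theta:V_n(x,\theta)<1/\delta\},\qquad u_n(x)=q(T_n(x)).$$

The interval is $(-\infty,u_n(x)]$, or $[0,u_n(x)]$ for nonnegative responses. By (4), $T_n\ge f_n$ on $A_n$.

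## 3 Main results

Validity requires no assumption on $f$ or $\mathbf P_X$. For the sharp results on the length we assume that, for some $p\in(0,1]$ and $C_f<\infty$,

$$X\in[0,1]^d\ \text{ a.s.},\qquad |f(x)-f(x')|\le C_f\|x-x'\|^p\quad(x,x'\in[0,1]^d). \tag{5}$$

The estimate uses neither $p$ nor $C_f$. The assumptions of Kohler and Krzyżak (2007) imply (5) with $p=1$.

**Theorem 1** *Define $T_n$ and $u_n$ as in Section 2 with $\delta=\delta_n\in(0,1)$.*

*a) For every $n\ge2$, every $\mathbf P_X$ and every measurable $f$ we have $\mathbf P\{T_n(X)<f(X)\}\le\delta_n$. In particular, $u_n$ is $\delta_n$-valid.*

*b) If $\delta_n$ is constant, then $T_n(X)\to f(X)$ in probability for every $\mathbf P_X$ and every measurable $f$.*

*c) If (5) holds and $\sqrt n\,\delta_n\to\infty$, then $T_n(X)\to f(X)$ in probability.*

*d) If (5) holds and $\delta_n=O(n^{-1/2})$, then for every sequence $K_n\to\infty$*

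$$\mathbf P\{T_n(X)>b_n(f(X),\delta_n/K_n)\}\to0.$$

The matching lower bound holds at every single regression function and for every sample size.

**Theorem 2** *Let $\tilde u_n$ be any $\delta$-valid endpoint computed from $\mathcal D_n$, possibly randomized. Let $\mathbf P_X$ be nonatomic and $f$ measurable.*

*a) For every $K\ge1$*

$$\mathbf P\big\{\tilde u_n(X)<q\big(b_n(f(X),K\delta)\big)\big\}\le\max\{\delta,\,3K^{-1/3}\}.$$

*b) Let $\delta\le1/2$, let $\tau:\mathbb R^d\to\Theta$ be measurable and set $\chi^2=\int E_{f(x)}(\varphi_{\tau(x)}/\varphi_{f(x)}-1)^2\,\mathbf P_X(dx)$. Then*

$$\mathbf P\{\tilde u_n(X)\ge q(\tau(X))\}\ge\tfrac14\exp(-8n\delta^2\chi^2).$$

Thus, for $\delta_n=O(n^{-1/2})$, the best endpoint is $q(b_n(f(X),\delta_n))$, up to changing $\delta_n$ by a factor which tends to infinity arbitrarily slowly.

We now evaluate it for Poisson regression. For $\lambda>0$ let $\kappa=\kappa_n(\lambda)>e\lambda$ solve $\kappa\log(\kappa/(e\lambda))=\log n$, and define

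$$F(v)=\begin{cases}\frac12\log n+\dfrac{v^2}{2\lambda}-v,&\lambda\le v\le\sqrt{\lambda\kappa},\\[2mm] \kappa\log(v/\lambda)-v,&\sqrt{\lambda\kappa}\le v\le\kappa.\end{cases}$$

This function is continuous and increases strictly from $(\log n-\lambda)/2$ to $\log n$. For $1/n\le\delta_n\le n^{-1/2}$ let $L_n(\lambda)$ be the solution of $F(v)=\log(1/\delta_n)$. By Lemma 5,

$$L_n(\lambda)\sim\begin{cases}\sqrt{\lambda t_n}&\text{if } t_n:=\log\frac1{n\delta_n^2}\to\infty\text{ and }t_n=o\big(\frac{\log n}{\log\log n}\big),\\[2mm] \lambda^{1-\beta}\big(\frac{\log n}{e\log\log n}\big)^\beta&\text{if }\delta_n=n^{-\beta},\ \frac12<\beta<1.\end{cases} \tag{6}$$

**Corollary 1** *Consider Poisson regression, assume (5), and let $\mathbf P_X$ be nonatomic. Let $\tilde u_n$ be any sequence of $\delta_n$-valid endpoints.*

*a) If $\sqrt n\,\delta_n\to\infty$, then $\mathbf P\{u(X)\le u_n(X)\le u(X)+1\}\to1$. Otherwise, $\limsup_n\mathbf P\{\tilde u_n(X)>u(X)+j\}>0$ for every $j\in\mathbb N$.*

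*b) If $\sqrt n\,\delta_n\to0$ and $n\delta_n\to\infty$, then*

$$\frac{u_n(X)}{L_n(m(X))}\to1\quad\text{in probability},$$

*and $\mathbf P\{\tilde u_n(X)<(1-\eta)L_n(m(X))\}\to0$ for every $\eta>0$.*

*c) If $n\delta_n\to0$, then $\mathbf P\{\tilde u_n(X)=\infty\}\to1$.*

**Proof.** a) We have

$$P_{f(x)}([0,u(x)-1])<1-\alpha<P_{f(x)}([0,u(x)+1]), \tag{7}$$

so $q(\theta)\in\{u(x),u(x)+1\}$ for $\theta$ near $f(x)$. The first claim now follows from Theorem 1 c). For the second, apply Theorem 2 b) along a subsequence on which $\sqrt n\,\delta_n$ is bounded. Take $\tau=f+t$, with $t$ so large that $q(\tau)>u+j$ on $[0,1]^d$. Then $\chi^2=\mathbf E\exp(m(X)(e^t-1)^2)-1$ is finite.

b) Combine Theorem 1 d), Theorem 2 a) and Lemma 5, using that $q(\log v)/v\to1$ as $v\to\infty$.

c) Choose $K_n\to\infty$ with $nK_n\delta_n\to0$. Since $W_n\le1$, eventually $b_n(\cdot,K_n\delta_n)=\infty$, and Theorem 2 a) applies. □

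The same threshold governs the notion of conditional coverage studied by Barber et al. (2021).

**Corollary 2** *Let $\gamma_n\in(0,1)$. Consider endpoints $\tilde u_n$ which satisfy*

$$\mathbf P\{Y\le\tilde u_n(X)\mid X\in A\}\ge1-\alpha\quad\text{for all Borel sets $A$ with }\mathbf P_X(A)\ge\gamma_n \tag{8}$$

*in every Poisson regression model with measurable $m$. If $\sqrt n\,\gamma_n\to\infty$, they can be chosen such that $\mathbf P\{|\tilde u_n(X)-u(X)|>1\}\to0$ whenever (5) holds. Otherwise this convergence fails for every such sequence, at every distribution satisfying (5) with nonatomic $\mathbf P_X$.*

**Proof.** Let $\sqrt n\,\gamma_n\to\infty$. Choose $\omega_n\in(0,\alpha)$ with $\omega_n\to0$ and $\sqrt n\,\gamma_n\omega_n\to\infty$. Use $T_n$ with $\delta_n=\gamma_n\omega_n$, and take the quantile of level $1-\alpha+\omega_n$. Theorem 1 a) gives

$$\mathbf P\{Y>\tilde u_n(X),X\in A\}\le(\alpha-\omega_n)\mathbf P_X(A)+\gamma_n\omega_n,$$

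which implies (8). The convergence follows from Theorem 1 c) and (7).

Conversely, suppose that the convergence holds and that $\sqrt n\,\gamma_n$ is bounded along a subsequence. Choose $\tau=f+t$ such that $P_{\tau(x)}((u(x)+1,\infty))\ge(3+\alpha)/4$ on $[0,1]^d$. By (8), Lemma 4 applies to $G=P_{\tau(x)}((\tilde u_n(x),\infty))$ with $a=\alpha$, $\delta=\gamma_n$ and $\epsilon=2\gamma_n/(1-\alpha)$. Its first assertion gives $\mathbf E'G\le(1+\alpha)/2$. Its second assertion gives $\mathbf P'\{\tilde u_n(X)>u(X)+1\}\to0$, hence $\mathbf E'G\ge(3+\alpha)/4-o(1)$ along the subsequence. This is a contradiction. □

In the next two families, Theorem 1 c) gives $u_n(X)\to u(X)$ in probability when $\sqrt n\,\delta_n\to\infty$. Below the threshold they behave quite differently.

**Corollary 3** *Assume (5), let $\mathbf P_X$ be nonatomic, and let $\delta_n=n^{-\beta}$ with $1/2<\beta<1$. The following limits hold in probability, and no $\delta_n$-valid sequence has a smaller limit.*

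*a) For normal responses with variance one,*

$$\frac{u_n(X)-u(X)}{\sqrt{2\log n}}\to\begin{cases}\sqrt{\beta-1/2},&\beta\le3/4,\\ 1-\sqrt{1-\beta},&\beta>3/4.\end{cases}$$

*b) For gamma responses with known shape, $u_n(X)/u(X)\to1/(1-\beta)$.*

**Proof.** We use Theorems 1 d) and 2 a) with $K_n=\log n$. It suffices to locate the $\tau$ at which $nW_n(\theta,\tau)$ passes $n^\beta$.

a) Let $\tau=\theta+\sqrt{2\rho\log n}$ with $0<\rho<1$, and let $s=\min\{2,\rho^{-1/2}\}$. Lemma 1 a) gives $nW_n\le n^{1/s+(s-1)\rho}$. The admissible function $n^{(s^2\rho-1)/2}1_{\{y>\theta+s(\tau-\theta)\}}$ gives $nW_n\ge n^{(1+s^2\rho)/2-(s-1)^2\rho+o(1)}$. Up to $o(1)$, both exponents equal $1/2+\rho$ for $\rho\le1/4$ and $1-(1-\sqrt\rho)^2$ otherwise. Equating this increasing function of $\rho$ to $\beta$ gives the claim.

b) Here $\Theta=(-\infty,0)$, $q(\theta)=q(-1)/|\theta|$, and $\log P_\theta((y,\infty))\sim\theta y$ as $y\to\infty$. Let $\tau=\rho\theta$ with $0<\rho<1/2$. Then $\varphi_\tau/\varphi_\theta\in L_s(P_\theta)$ for $1\le s<1/(1-\rho)$, so $nW_n\le n^{1-\rho+o(1)}$ by Lemma 1 a). For every $\epsilon>0$ the indicator of $\{y>(1+\epsilon)\log n/|\theta|\}$ is eventually admissible, which gives the reverse bound. Hence the boundary tends to $(1-\beta)\theta$. □

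**Remark 1.** For designs on $[0,1]^d$, Theorem 2 remains true if (1) is required only for Lipschitz continuous $f$, with unspecified constant. To see this, let $f$ be measurable. By inner regularity there are finitely many disjoint compact sets of total probability at least $1-1/j$, and a $\Theta$-valued function $f_j$ which is constant on each of them and satisfies $f\le f_j\le f+1/j$ there. It extends to a Lipschitz function with values in a compact subset of $\Theta$. As $j\to\infty$, the distributions of $(X,Y)$ converge in total variation, so (1) for all $f_j$ implies (1) for $f$.

**Remark 2.** Validity survives arbitrary unobserved heterogeneity. Suppose that $Y$ has distribution $P_\Xi$ given $X$ and a latent $\Theta$-valued variable $\Xi$. The proof of Theorem 1 a), with $\Xi$ in place of $f(X)$, gives $\mathbf P\{T_n(X)<\Xi\}\le\delta$. So the intervals constructed in Corollary 2 satisfy (8) in every mixed Poisson model. Two-sided intervals are obtained by applying the construction to $-Y$ as well.

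**Remark 3.** Theorem 1 a) holds for any pilot estimate computed from the second half of the sample, and parts b)–d) use only the conclusions of Lemma 3. The upper bounds on the length are asymptotic and hold in probability, and we have not tuned the constants for small samples. To avoid infinite Poisson intervals, for instance outside $A_n$, one may add $\frac n2P_\theta((\max_{i\le n}Y_i,\infty))$ to $V_n(x,\theta)$. By exchangeability this term has expectation at most $1/2$ at $\theta=f(X)$, so validity is preserved by (9) below. The interval is then finite whenever $n\delta>2$.

## 4 Outline of the proof of Theorem 1

We have to exclude that $f$ exceeds $b_n(f_n,\delta)$ on an unknown set of probability somewhat larger than $\delta$. If $f$ were known to equal $f_n$ elsewhere, the sum of the values $g(Y_i)$ would detect this. Two things prevent such an argument. First, $f$ may be smaller than $f_n$ elsewhere, which can cancel the excess. Second, the pilot error is only of order $n^{-a}$ for a small $a>0$, and the resulting bias can exceed the signal.

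Subtracting $R$ removes both difficulties. The mean of $g-R$ is nonnegative at *every* parameter, so nothing cancels. It also has a zero of order at least $r$ at $f_n(x)$, so the pilot error enters only through $n^{-ar}$. The essential point is that this can be achieved with $\|R\|_\infty=O(n^{-1/2})$, which is the size of $g$ in $L_2$. Hence the correction does not increase the order of the variance.

As a result, the relevant product $\Pi(\psi)$ stays near one, and $V_n(x,\theta)$ exceeds $1/\delta$ beyond the boundary. Validity itself uses only (4) and the inequality $n\mu(1-\mu)^n\le1/e$.

## 5 Proofs

**Proof of Theorem 1.** Let $\mathbf P^*$ and $\mathbf E^*$ denote probability and expectation given the second half of the sample. For a test function $\psi$ put

$$\mu=\mathbf E^*\psi(X,Y)\in[0,1],\qquad\sigma^2=\mathbf E^*\psi(X,Y)^2.$$

In the *first step* we prove a). By independence,

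$$\mathbf E^*\{n\,\Pi(\psi)\,E_{f(X)}\psi(X,\cdot)\}=n\mu(1-\mu)^n\le1/e.$$

Therefore

$$\mathbf E\,V_n(X,f(X))\le2\cdot\frac13\cdot\frac{\pi^2}6\cdot\frac1e<\frac12. \tag{9}$$

All terms of $V_n$ are nonnegative by (4). Since $T_n(X)<f(X)$ implies $V_n(X,f(X))\ge1/\delta_n$, Markov's inequality gives a).

In the *second step* we bound the products from below. We have $\mathbf E^*\Pi(\psi)\ge1-n\mu$ and $\mathbf E^*\Pi(\psi)^2=(1-2\mu+\sigma^2)^n\le e^{n\sigma^2}$. Hence

$$\mathbf P^*\{\Pi(\psi)<1/2\}\le4\,\mathbf E^*(\Pi(\psi)-1)^2\le4\big(e^{n\sigma^2}-1+2n\mu\big). \tag{10}$$

In the *third step* we prove b) and c). In case b) let $r=2$. Under (5), take $a$ and the events $B_n$ from Lemma 3, and fix an even $r>1/(2a)$. Fix $k$, let $\psi=\psi_{1,r,k}$, and put

$$H(\vartheta,\theta)=E_\theta S_{r,r,\vartheta}/\|S_{r,r,\vartheta}\|_\infty.$$

For large $n$ we have $k^3\le n\delta_n$, and so

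$$n\sigma^2\le\frac{k^6}{n\delta_n^2}\to0,\qquad n\mu=\frac{k^3}{\delta_n}\int_{A_n}H(f_n(x),f(x))\,\mathbf P_X(dx).$$

The function $H$ is bounded and continuous and vanishes on the diagonal. In case b), Lemma 3 a) therefore gives $n\mu\to0$ in probability. In case c), Lemma 1 b) and Taylor's formula give $n\mu=O(n^{-ar}/\delta_n)=o(1)$ on $B_n$. By (10), in both cases $\mathbf P\{\Pi(\psi)\ge1/2\}\to1$ for every fixed $k$.

Let $\eta,\epsilon\in(0,1)$. By Lemma 3 a) there is a compact $C\subset\Theta$ such that, for large $n$, the event

$$X\in A_n,\qquad f_n(X)\in C,\qquad|f_n(X)-f(X)|\le\eta/2$$

has probability at least $1-\epsilon$. On this event Lemma 2 gives $H(f_n(X),\theta)\ge c_1>0$ for all $\theta\in\Theta$ with $\theta\ge f(X)+\eta$, where $c_1$ depends only on $C,r,\eta$. Choose $k\ge2^{r+1}/c_1$. If in addition $\Pi(\psi)\ge1/2$, then

$$V_n(X,\theta)\ge\frac{kc_1}{2^{r+1}\delta_n}\ge\frac1{\delta_n}$$

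for all these $\theta$. Thus $f_n(X)\le T_n(X)\le f(X)+\eta$, and b) and c) follow.

In the *fourth step* we bound the correction $R$. Let $C\subset\Theta$ be compact, let $r$ be even, and take $\rho_0$ from Lemma 1 b). We show that for all $\vartheta\in C$ and all $g$ admissible at $\vartheta$ the number $M$ exists, and that

$$\|R\|_\infty\le\frac{c_2}{\sqrt n},\qquad E_\theta(g-R)\le\frac{c_2}{\sqrt n}|\theta-\vartheta|^r\quad(|\theta-\vartheta|\le\rho_0). \tag{11}$$

All constants in this step depend only on the family, $C$ and $r$.

Lemma 1 b) gives $|a_j|\le c_3n^{-1/2}$. Put $h=g-\sum_{j<r}a_jS_j$. By Lemma 2, $\|h-g\|_\infty\le c_4n^{-1/2}$, and so $(E_\vartheta h^2)^{1/2}\le(1+c_4)n^{-1/2}$. By (3), the derivatives of $E_\theta h$ of orders $0,\dots,r-1$ vanish at $\vartheta$. Lemma 1 b) and Taylor's formula yield

$$|E_\theta h|\le c_5n^{-1/2}|\theta-\vartheta|^r,\qquad E_\theta S_r\le c_5|\theta-\vartheta|^r\qquad(|\theta-\vartheta|\le\rho_0).$$

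For all other $\theta$ we use $g\ge0$ to get $E_\theta h\ge-c_4n^{-1/2}$. Together with the lower bound in Lemma 2, this shows that

$$E_\theta h\ge-c_6n^{-1/2}E_\theta S_r\qquad\text{for all }\theta\in\Theta.$$

Since $g-R=h+MS_r$, the number $M$ exists and is at most $c_6n^{-1/2}$. This proves (11).

From now on we work under the assumptions of d), with $\sqrt n\,\delta_n\le c_0$. Again $r>1/(2a)$ is a fixed even number, and $C\subset\Theta$ is a compact interval containing $f([0,1]^d)$ in its interior. On $B_n$ we have $f_n(x)\in C$ for all $x\in A_n\cap[0,1]^d$ if $n$ is large.

In the *fifth step* we show that every $k\ge2^{r+3}$ with $k^4\ge2c_0c_2$ satisfies

$$\limsup_{n\to\infty}\mathbf P\{X\in A_n,\ T_n(X)>b_n(f_n(X),\delta_n/k^4)\}\le4\big(e^{c_7/k^2}-1\big), \tag{12}$$

where $c_7=6+2c_2^2$. Let $\psi=\psi_{2,r,k}$, let $n$ be large, and assume that $B_n$ occurs. By Lemma 1 c), the function $g$ used at $x$ satisfies $E_{f(x)}g^2\le3/n$. With (11) we obtain

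$$n\sigma^2\le c_7/k^2,\qquad n\mu\le c_2n^{1/2-ar}\to0.$$

In view of (10), it remains to show that $\Pi(\psi)\ge1/2$ implies $T_n(x)\le\tau:=b_n(f_n(x),\delta_n/k^4)$ for $x\in A_n\cap[0,1]^d$.

This is trivial if $\tau=\theta^*$. Otherwise Lemma 1 a) gives $E_\theta g\ge E_\tau g\ge k^4/(n\delta_n)$ for all $\theta\ge\tau$. Moreover, $\|R\|_\infty\le1$ for large $n$, and

$$\|R\|_\infty\le\frac{c_0c_2}{n\delta_n}\le\frac{k^4}{2n\delta_n}.$$

For $\theta\ge\tau$ we conclude that $E_\theta\psi(x,\cdot)\ge k^3/(4n\delta_n)$, and hence $V_n(x,\theta)\ge k2^{-r-3}/\delta_n\ge1/\delta_n$. This proves (12).

In the *sixth step* we replace $f_n$ by $f$. We claim that for fixed $k$ and large $n$, on $B_n$,

$$b_n(f_n(x),\delta_n/k^4)\le\tau':=b_n(f(x),\delta_n/K_n)\qquad(x\in A_n\cap[0,1]^d). \tag{13}$$

We may assume $\tau'<\theta^*$. Then $g'=g_{f(x),\tau'}$ satisfies

$$E_{\tau'}g'\ge\frac{K_n}{n\delta_n}\ge\frac{K_n}{c_0\sqrt n}>\sqrt{3/n}$$

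for large $n$. By Lemma 1 c) this excludes $|\tau'-f(x)|\le n^{-a}$, so $\tau'>f_n(x)$. The same lemma shows that $g'/2$ is admissible at $f_n(x)$. Hence

$$W_n(f_n(x),\tau')\ge\frac{K_n}{2n\delta_n}\ge\frac{k^4}{n\delta_n}$$

for large $n$, which gives (13). Part d) follows from (12), (13) and Lemma 3 by letting $k\to\infty$. □

**Proof of Theorem 2.** For a measurable $\tau:\mathbb R^d\to\Theta$ let $B=\{\tilde u_n(X)<q(\tau(X))\}$. By $\delta$-validity, Lemma 4 applies to the indicator of $B$ with $a=0$ and yields

$$\mathbf P'(B)\le\delta/\epsilon. \tag{14}$$

For $\epsilon=2\delta$ we get $\mathbf P'(B^c)\ge1/2$, and the second assertion of Lemma 4 gives b).

We turn to a). If $\sqrt n\,K\delta\ge1$, then $b_n(f(x),K\delta)=f(x)$, and the claim is (1). So let $\sqrt n\,K\delta<1$, and let $\tau$ satisfy $f(x)\le\tau(x)\le b_n(f(x),K\delta)$. Put $\epsilon=K^{1/3}\delta<1$ and $\zeta=K^{-2/3}\le1$. By continuity of $W_n$,

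$$n\epsilon\,W_n(f(x),\tau(x))\le\zeta. \tag{15}$$

Since $W_n\ge n^{-1/2}$, this implies $n\epsilon^2\le\zeta$.

Fix $x$ and write $\theta=f(x)$, $\ell=\varphi_{\tau(x)}/\varphi_\theta$, $g=\min\{1,\epsilon\ell\}$ and $J=\epsilon E_{\tau(x)}g$. Then $E_\theta g^2\le J$, so $g/\max\{1,\sqrt{nJ}\}$ is admissible at $\theta$. By (15), $\min\{nJ,\sqrt{nJ}\}\le\zeta$, and therefore $nJ\le\zeta$. The squared Hellinger distance between $P_\theta$ and $(1-\epsilon)P_\theta+\epsilon P_{\tau(x)}$ is

$$E_\theta\big(\sqrt{1+\epsilon(\ell-1)}-1\big)^2\le E_\theta\min\{\epsilon^2(\ell-1)^2,\ \epsilon|\ell-1|\}\le\epsilon^2+J\le\frac{2\zeta}n,$$

where we treated $\ell\le1$ and $\ell>1$ separately.

Integrate over $x$. Squared Hellinger distance is subadditive over the $2n$ observations, and Hellinger distance dominates total variation distance. Hence $\mathbf P(B)\le\mathbf P'(B)+2\sqrt\zeta$, and (14) gives $\mathbf P(B)\le3K^{-1/3}$. Finally apply this to

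$$\tau_j=\min\{b_n(f,K\delta),\max\{f,\theta_j\}\},\qquad\theta_j\uparrow\theta^*.$$

The corresponding events increase to the event in a). □

**Lemma 1** *a) The supremum defining $W_n$ is attained at $g_{\theta,\tau}$, which is a nondecreasing function if $\tau\ge\theta$. The function $W_n$ is continuous, is nondecreasing in $\tau\ge\theta$, and satisfies $n^{-1/2}=W_n(\theta,\theta)\le W_n\le1$. Moreover,*

$$nW_n(\theta,\tau)\le\big(n\,E_\theta(\varphi_\tau/\varphi_\theta)^s\big)^{1/s}\qquad(1\le s\le2).$$

*b) For compact $C\subset\Theta$ and $r\in\mathbb N$ there are $\rho_0\in(0,1]$ and $c$ such that, for all bounded $h$, $\vartheta\in C$, $|\theta-\vartheta|\le\rho_0$ and $0\le j\le r+1$,*

$$\Big|\frac{d^j}{d\theta^j}E_\theta h\Big|\le c\,(E_\vartheta h^2)^{1/2}.$$

*c) Let $C\subset\Theta$ be compact and $a>0$. For all large $n$ and all $\theta,\theta'\in C$ with $|\theta-\theta'|\le n^{-a}$, every $g$ admissible at $\theta$ satisfies $E_{\theta'}g^2\le3/n$.*

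*d) If $\nu$ charges both $(-\infty,z)$ and $(z,\infty)$, then $\theta\mapsto P_\theta((z,\infty))$ has a positive derivative, and it tends to $0$ at $\theta_*$ and to $1$ at $\theta^*$.*

**Proof.** a) Write $\ell=\varphi_\tau/\varphi_\theta$ and $g=g_{\theta,\tau}=\min\{1,c\ell\}$. At each point, $g$ maximizes $c\ell v-v^2/2$ over $v\in[0,1]$. Integrating shows that every admissible $g'$ satisfies

$$c(E_\tau g-E_\tau g')\ge(E_\theta g^2-E_\theta g'^2)/2\ge0.$$

For $\theta\le\tau\le\tau'$ the function $g$ is nondecreasing, so $W_n(\theta,\tau')\ge E_{\tau'}g\ge W_n(\theta,\tau)$. If $g'$ is admissible at $\theta$ and $\Delta$ is the total variation distance between $P_\theta$ and $P_{\theta'}$, then $g'/\sqrt{1+n\Delta}$ is admissible at $\theta'$. As the family is continuous in total variation, $W_n$ is continuous. In particular $b_n(\cdot,\delta)$ is measurable. The constant $n^{-1/2}$ is admissible and equals $g_{\theta,\theta}$. The last bound is Hölder's inequality, because $E_\theta g^{s'}\le1/n$ for all $s'\ge2$.

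b) The $j$-th derivative of $\varphi_\theta(y)$ in $\theta$ is $\varphi_\theta(y)$ times a polynomial in $y$ whose coefficients are continuous in $\theta$. Furthermore,

$$\varphi_\theta^2/\varphi_\vartheta=e^{\Lambda(2\theta-\vartheta)-2\Lambda(\theta)+\Lambda(\vartheta)}\varphi_{2\theta-\vartheta}.$$

For small $\rho_0$, both $\theta$ and $2\theta-\vartheta$ stay in a compact subset of $\Theta$, on which all moments are bounded. Differentiate under the integral and apply the Cauchy–Schwarz inequality.

c) For $|y|\le n^{a/2}$ and large $n$ we have $\varphi_{\theta'}(y)/\varphi_\theta(y)\le\exp(n^{-a}(|y|+c))\le2$. The remaining $y$ have $P_{\theta'}$-probability at most $1/n$, by Markov's inequality for a sufficiently high moment.

d) The derivative is the covariance of $y$ and $1_{\{y>z\}}$ under $P_\theta$, which is positive. As $\theta\uparrow\theta^*$, the integral $\int_{y\le z}e^{\theta(y-z)}\nu(dy)$ decreases, whereas $\int_{y>z}e^{\theta(y-z)}\nu(dy)\to\infty$ by monotone convergence. For finite $\theta^*$ the latter uses $\theta^*\notin\Theta$. This gives the limit $1$, and the other limit is symmetric. □

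**Lemma 2** *Let $r\ge2$ be even. The step functions in (3) exist, are unique and depend continuously on $\vartheta$. For every compact $C\subset\Theta$ there is $c>0$ such that, for all $\vartheta\in C$, $\theta\in\Theta$ and $j\le r$,*

$$\|S_{j,r,\vartheta}\|_\infty\le c,\qquad E_\theta S_{r,r,\vartheta}\ge c^{-1}\min\{1,|\theta-\vartheta|\}^r.$$

**Proof.** We use the classical rule of signs for Laplace transforms (cf. Karlin (1968)), and include its short proof. Let $S\ne0$ be constant on each of the $r+1$ intervals, with $l\le r$ sign changes. Choose $l$ of the points $z_i$ such that $S(y)\prod(y-z_i)$ does not change sign. Applied to $\int S(y)e^{\theta y}\nu(dy)$, the operator $e^{\theta z_i}\frac d{d\theta}e^{-\theta z_i}$ multiplies the integrand by $y-z_i$. By Rolle's theorem it reduces the number of zeros, counted with multiplicity, by at most one. After all $l$ operators have been applied, no zero is left, since the $z_i$ are not atoms. So $\theta\mapsto E_\theta S$ has at most $l$ zeros.

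Consequently the linear map sending $S$ to the derivatives of $E_\theta S$ of orders $0,\dots,r$ at $\vartheta$ is injective, hence bijective. Its matrix is continuous in $\vartheta$. This gives existence, uniqueness, continuity and the first bound.

The function $\theta\mapsto E_\theta S_{r,r,\vartheta}$ has a zero of order $r$ at $\vartheta$, and therefore no other zero. As $r$ is even, it is positive for $\theta\ne\vartheta$. Moreover $S_{r,r,\vartheta}$ must have $r$ sign changes, so none of its $r+1$ values is zero. By Lemma 1 d), $E_\theta S_{r,r,\vartheta}$ extends continuously to the compact set $C\times[\theta_*,\theta^*]$. Its boundary values are the values of $S_{r,r,\vartheta}$ on the two outer intervals. They are nonnegative and nonzero, hence positive. So the function is bounded away from zero outside any neighbourhood of the diagonal. Near the diagonal it is at least $|\theta-\vartheta|^r/2$, because the remainder in (3) is uniform on $C$ by Lemma 1 b). □

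**Lemma 3** *a) For every $\mathbf P_X$, every measurable $f$ and every $\eta>0$,*

$$\mathbf P\{X\in A_n,\ |f_n(X)-f(X)|\le\eta\}\to1.$$

*b) Under (5) there is $a>0$ such that the events $B_n=\{|f_n-f|\le n^{-a}\text{ on }A_n\cap[0,1]^d\}$ satisfy $\mathbf P(B_n)\to1$.*

**Proof.** a) A fixed ball meets $O(\sqrt n)$ cubes. By exchangeability of $X,X_{n+1},\dots,X_{2n}$, the probability that $X$ lies in this ball and that its cube contains fewer than $n^{1/4}$ pilot points is $O(\sqrt n\cdot n^{1/4}/n)=o(1)$. The ball can be chosen with probability arbitrarily close to one.

A cubic partitioning estimate with side $h_n\to0$ and $nh_n^d\to\infty$ converges to the regression function in mean integrated squared error, for every distribution with square integrable response (Györfi et al. (2002), Theorem 4.2). Hence the relative frequency in the cube of $X$ tends to $\xi(f(X))\in(0,1)$ in probability. This proves a).

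b) Given the design points, Hoeffding's inequality shows the following with probability at least $1-2n\exp(-2n^{1/8})$: in all cubes with at least $n^{1/4}$ pilot points, the frequency is within $n^{-1/16}$ of its conditional mean. By (5), this mean is within $O(n^{-p/(2d)})$ of $\xi(f(x))$ for every $x\in[0,1]^d$ in the cube. Since $\xi^{-1}$ is Lipschitz on compact subintervals of $(0,1)$, any positive $a<\min\{1/16,p/(2d)\}$ will do. □

**Lemma 4** *Let $\mathbf P_X$ be nonatomic, let $f,\tau:\mathbb R^d\to\Theta$ be measurable, and let $\epsilon\in(0,1]$. Write $\mathbf E_A$ for the expectation when $f$ is replaced by $\tau$ on $A$. Under $\mathbf P'$, let the sample have the conditional distribution $(1-\epsilon)P_{f(x)}+\epsilon P_{\tau(x)}$, with $X\sim\mathbf P_X$ independent of it. If a $[0,1]$-valued, possibly randomized, $G=G(\mathcal D_n,X)$ satisfies*

$$\mathbf E_A\{G\cdot1_A(X)\}\le a\,\mathbf P_X(A)+\delta\quad\text{for all Borel sets }A,$$

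*then $\mathbf E'G\le a+\delta/\epsilon$. Moreover, every event $B$ determined by $\mathcal D_n$, $X$ and the randomization satisfies $\mathbf P'(B)^2\le\exp(2n\epsilon^2\chi^2)\,\mathbf P(B)$, with $\chi^2$ as in Theorem 2.*

**Proof.** Divide $\mathbb R^d$ into $N$ Borel cells of probability $1/N$. Form $A$ by including each cell independently with probability $\epsilon$. With probability at least $1-(2n+1)^2/N$, the points $X,X_1,\dots,X_{2n}$ lie in different cells. Given such points, their indicators of membership in $A$ are independent Bernoulli variables with parameter $\epsilon$. Averaging the hypothesis over $A$ therefore yields

$$\epsilon\big(\mathbf E'G-(2n+1)^2/N\big)\le a\epsilon+\delta.$$

Let $N\to\infty$. The second assertion follows from the Cauchy–Schwarz inequality, because $d\mathbf P'/d\mathbf P$ has second moment $(1+\epsilon^2\chi^2)^{2n}$. □

**Lemma 5** *Consider the Poisson family, let $\sqrt n\,\delta_n\to0$ and $n\delta_n\to\infty$, and let $\lambda$ range over a compact subset of $(0,\infty)$. Then $L_n(\lambda)\to\infty$ uniformly, and (6) holds. For every $\eta\in(0,1/2)$ there are $K_n\to\infty$ such that, for large $n$ and all these $\lambda$,*

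$$(1-\eta)L_n(\lambda)\le e^{b_n(\log\lambda,K_n\delta_n)}\le e^{b_n(\log\lambda,\delta_n/K_n)}\le(1+\eta)^2L_n(\lambda).$$

**Proof.** All estimates below are uniform in $\lambda$. Write $L=L_n(\lambda)$ and $w(v)=nW_n(\log\lambda,\log v)$. For $\lambda\le v\le\kappa$ put

$$N=N(v)=\min\{v^2/\lambda,\kappa\},\qquad D=\log n-N\log\frac N{e\lambda}.$$

Then $D\ge0$, since $\lambda\le N\le\kappa$, and

$$F(v)=\frac D2+N\log\frac v\lambda-v,\qquad F'(v)=\frac{N(v)-v}v.$$

We first show that

$$F(v)-c\log(2+N(v))\le\log w(v)\le F(v)+\lambda\qquad(\lambda\le v\le\kappa). \tag{16}$$

The likelihood ratio is $\ell(y)=e^{\lambda-v}(v/\lambda)^y$. Let $s=2$ if $v^2\le\lambda\kappa$, and $s=\log(\kappa/\lambda)/\log(v/\lambda)$ otherwise. Then $1\le s\le2$ and $\lambda(v/\lambda)^s=N$, so $\log E_{\log\lambda}\ell^s=s(\lambda-v)+N-\lambda$. Lemma 1 a) gives

$$\log w(v)\le\frac{\log n+N}s-v+\lambda=F(v)+\lambda.$$

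For the lower bound let $j=\lceil N\rceil$ and $\pi_j=e^{-\lambda}\lambda^j/j!$. Stirling's formula gives $\log(n\pi_j)=D+O(\log(2+N))$. The function $\min\{1,(n\pi_j)^{-1/2}\}1_{\{y=j\}}$ is admissible, so

$$w(v)\ge\min\{n\pi_j,\sqrt{n\pi_j}\}\,\ell(j).$$

Because $D\ge0$ and $j\ge N$, this proves (16).

Chernoff's bound gives $P_{\log\lambda}([\kappa,\infty))\le(e\lambda/\kappa)^\kappa=1/n$, so $1_{\{y\ge\kappa\}}$ is admissible. Since $\kappa\sim\log n/\log\log n\to\infty$, it follows that for large $n$

$$w((1+\eta)\kappa)\ge n/2. \tag{17}$$

Next we invert these bounds. From $F(v)\le\frac12\log n+v^2/(2\lambda)$ we get $N(L)\ge L\ge\sqrt{\lambda t_n}\to\infty$. For $v\in[L/2,2L]$ with $v\le\kappa$ we have $N(L)/4\le N(v)\le4N(L)$. If also $v\le(1-\eta/3)\kappa$ and $n$ is large, then $v/N(v)=\max\{\lambda/v,v/\kappa\}\le1-\eta/3$, and so

$$F'(v)\ge\frac{\eta N(L)}{24L}.$$

This applies on $[(1-\eta)L,(1-\eta/2)L]$. With (16) and $F(L)=\log(1/\delta_n)$ we obtain

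$$\delta_nw((1-\eta)L)\le\exp\big(\lambda-\eta^2N(L)/48\big)\to0.$$

If $(1+\eta)L\le\kappa$, the bound on $F'$ also applies on $[L,(1+\eta/2)L]$, and

$$\delta_nw((1+\eta)L)\ge\exp\big(\eta^2N(L)/48-c\log(2+4N(L))\big)\to\infty.$$

If $(1+\eta)L>\kappa$, then (17) gives $\delta_nw((1+\eta)^2L)\ge n\delta_n/2\to\infty$. Since $w$ is nondecreasing, the asserted inequalities hold whenever $K_n\to\infty$ slowly enough.

It remains to verify (6). If $t_n=o(\kappa)$, the root $\lambda+\sqrt{\lambda^2+\lambda t_n}$ of the first branch is eventually below $\sqrt{\lambda\kappa}$, and so it equals $L$. If $\delta_n=n^{-\beta}$ with $1/2<\beta<1$, then $F(\sqrt{\lambda\kappa})=\frac12\log n+O(\kappa)<\beta\log n$ for large $n$. The second branch then gives

$$L=\lambda\Big(\frac\kappa{e\lambda}\Big)^\beta e^{L/\kappa}.$$

As $L\le\kappa$, this implies $L=O(\kappa^\beta)=o(\kappa)$, and hence $L\sim\lambda^{1-\beta}(\kappa/e)^\beta$. □
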